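\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\half}{\tfrac12}

\title{On the approximability of unit-time two-machine open shop and flow shop scheduling with exact time lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Makespan minimization in a two-machine open shop or flow shop with unit-time operations and exact job-dependent time lags is NP-hard in the strong sense. For the flow shop, the best approximation ratio known has been $\frac32$ since 2007. This paper gives a randomized polynomial-time approximation scheme for both shops. For every fixed $\varepsilon>0$ the scheme runs in expected polynomial time, and it always returns a schedule of the $n$ jobs whose makespan exceeds the optimum by at most $\varepsilon n$. The same holds if each lag is only required to lie between two job-dependent integer bounds, and if the machine order is prescribed for any subset of the jobs.
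\end{abstract}

\section{Introduction}

Time lags between the operations of a job have long been a part of shop scheduling. A minimum lag models transportation. An exact lag models a chemical process that must resume on time, or a response that must be received when it arrives; see Ageev \cite{A17} for these applications. In the basic case there are two machines $M_1$ and $M_2$, and each job $J_j$, $j=1,\dots,n$, has one operation on each of them. A machine handles one operation at a time. In a \emph{flow shop} each job visits $M_1$ first, and in an \emph{open shop} the scheduler chooses the order for each job. The time between the end of the earlier operation of $J_j$ and the start of its later operation must be at least $l_j$ for \emph{minimum} lags, and equal to $l_j$ for \emph{exact} lags. Here $l_j$ is a non-negative integer. With unit-time operations and exact lags, the two makespan problems are written $F2|p_{ij}=1,\mathrm{exact}\ l_j|C_{\max}$ and $O2|p_{ij}=1,\mathrm{exact}\ l_j|C_{\max}$ in the notation of Graham et al.\ \cite{GLLRK79}.

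Yu \cite{Y96}, and Yu et al.\ \cite{YHL04} show that unit-time operations already make the makespan NP-hard in the strong sense, for the flow shop with either kind of lags and for the open shop with minimum lags. Kubiak \cite{K21} shows the same for total completion time in the open shop. His reduction asks for a schedule that has no idle time and meets every lag with equality, so it applies to makespan with exact lags as well.

Attention has therefore turned to approximation. For minimum lags, Strusevich \cite{S99} gives a $\frac32$-approximation for the open shop, and Zhang and van de Velde \cite{ZV10} give approximation schemes when the ratio of the largest lag to the shortest operation is bounded. Exact lags are harder. With arbitrary processing times no ratio below $\frac32$ is possible unless P$=$NP, as Ageev and Kononov \cite{AK07} prove for the flow shop and Ageev \cite{A18} for the open shop. With unit-time operations, Ageev and Baburin \cite{AB07} give a $\frac32$-approximation for the flow shop. To our knowledge this ratio has not been improved, and neither an approximation scheme nor APX-hardness has been established for either shop with exact lags.

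A small example shows why rounding the data does not settle the question. In an open shop, $2d$ unit-time jobs with exact lag $d-1$ fit into $2d$ periods. In $3d$ periods each residue class modulo $d$ still accommodates only two jobs, since both need its middle period. So $2d+1$ such jobs need more than $3d$ periods, whereas with lag $d$ they fit into $2d+2$. Thus leaving out a single job, or changing each lag by a single unit, can change the optimum by a factor close to $\frac32$.

In this paper we prove that both problems nevertheless have a randomized polynomial-time approximation scheme. For fixed $\varepsilon>0$, it finds in expected polynomial time a schedule with makespan at most $C^*_{\max}+\varepsilon n\le(1+\varepsilon)C^*_{\max}$, where $C^*_{\max}$ is the optimum. We prove this for a more general model with two machines and unit-time operations. The lag of $J_j$ must lie between integers $l_j$ and $l_j'$, where $l'_j=\infty$ is allowed, and the machine order of each job is either prescribed or free. The degree of the polynomial grows very quickly with $1/\varepsilon$. The proof does not extend to the single-machine version of the problem, for which \cite{AB07} gives the ratio $\frac74$.

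The algorithm first places all the jobs with correct lags, allowing overlaps. It then lets the overlaps diffuse and cancel against idle periods, by a move that preserves every lag. The move combines an Euler partition, as in Gabow \cite{G76}, with a shift. It is related to the exchange argument of Hall \cite{H52} for differences of two permutations of an abelian group. The first placement uses iterated rounding in the manner of Beck and Fiala \cite{BF81}, and Karmarkar and Karp \cite{KK82}. The diffusion is a form of load balancing with randomized rounding, and the idea of comparing it with independent random walks comes from Liggett \cite{L85}, and Sauerwald and Sun \cite{SS12}. Our setting differs in that the roundings are tied in pairs that we do not control, and no overlap at all may remain. The next section contains the proof.

\section{Approximability proof}

Rounding all start times down preserves feasibility, so we consider only schedules in which each operation occupies a \emph{period} $[t-1,t]$ with $t$ an integer. If $J_j$ uses period $a$ on $M_1$ and period $b$ on $M_2$, then its lag is $|b-a|-1$ and the sign of $b-a$ gives its machine order. Let $D_j$ be the set of permitted values of $b-a$. Fix an integer $T\ge n$ and put
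\[
\Sigma_j=\{T+1-d: d\in D_j\}\cap[2,2T].
\]
Consider the following question, in which loops and parallel edges are allowed and a loop adds two to the degree.

\medskip
(Q) Is there a graph on $\{1,\dots,T\}$ with maximum degree at most two, with one edge $\{u_j,v_j\}$ for each job $J_j$, such that $u_j+v_j\in\Sigma_j$ for $j=1,\dots,n$?
\medskip

A schedule in the periods $1,\dots,T$ gives such a graph, with $u_j=a$ and $v_j=T+1-b$. Conversely, a graph of maximum degree at most two can be oriented so that no two edges share a tail or share a head. An edge directed from $u$ to $v$ then puts its job in period $u$ on $M_1$ and in period $T+1-v$ on $M_2$. If the vertices are integers in $[1-s,T+s]$, the resulting schedule also lies in the periods $1-s,\dots,T+s$. For $n=T$ and one-element sets $\Sigma_j$, question Q is the restricted numerical 3-dimensional matching problem of Yu \cite{Y96}.

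We drop the restrictions on degrees and range. A \emph{layout} is a graph with one edge $\{u_j,v_j\}$ for each job, where $u_j+v_j\in\Sigma_j$, whose vertices lie in one of the two \emph{lattices} $\Z$ and $\Z+\half$. The points of the other lattice are called \emph{gaps}. A \emph{profile} is a multiset of $2n$ lattice points in which every multiplicity is at most two. For a gap $t$, let $L(t)$ be the number of edge ends of a layout to the left of $t$, and let $H(t)$ be the number of points of a profile to the left of $t$. The \emph{flux} of a layout and a profile on the same lattice is
\[
\phi=L-H .
\]
It is an integer-valued function with finite support. We will find a layout and a profile for which $\|\phi\|_1=\sum_t|\phi(t)|$ is a small fraction of $T$.

We use the averaging operator
\[
(A\psi)(t)=\half\left(\psi(t-\half)+\psi(t+\half)\right).
\]
Thus $(A^k\psi)(t)=\E\psi(t+S_k)$, where $S_k$ is the sum of $k$ independent fair steps $\pm\half$. Clearly $\|A\psi\|_1\le\|\psi\|_1$. The distribution of $S_k$ is unimodal, and
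\begin{equation}\label{walk}
\max_z\Pr(S_k=z)\le (k+1)^{-1/2},\qquad \E|S_k|\le\half\sqrt k .
\end{equation}
Fix $0<\theta\le\half$, which will determine the accuracy. Put $Q=\lceil 42/\theta\rceil$, and fix $0<\gamma\le\half$ so that $Q^{2\gamma}\le1+\theta/4$. The norm
\[
\|\psi\|_*=\max_{0\le k<T^2}\ \frac1T\left(\frac{k+1}{T^2}\right)^{\gamma}\|A^k\psi\|_1
\]
gives a discount to oscillations on short scales. We have $\|\psi\|_*\le\|\psi\|_1/T$. The letter $C$ denotes constants that depend only on $\gamma$.

\subsection{Splits and repairs}

The edges of any graph can be partitioned into closed and open trails so that each vertex of odd degree is an end of exactly one open trail, and no vertex of even degree is an end of one. A \emph{split} orients every trail, moves each tail by $-\half$, and moves each head by $+\half$. The sum of the two ends of each edge is unchanged, so a split turns a layout into a layout on the other lattice.

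A vertex of even degree sends half of its edge ends each way. A vertex of odd degree does the same, except for one \emph{surplus} end. The two surplus ends of an open trail move in opposite directions, and for each trail we may choose which of them moves left. If the maximum degree is at most two, it remains so after a split.

\begin{lemma}\label{unit}
Let a graph on a lattice have maximum degree at most two and all vertices in $[\alpha,\beta]$, where $\alpha$ and $\beta$ are lattice points. In time polynomial in $\beta-\alpha+1$ we can change the sum of any one edge by $+1$, or by $-1$, keep all the other sums, and obtain a graph on the same lattice with maximum degree at most two and all vertices in $[\alpha-1,\beta+1]$.
\end{lemma}

\begin{proof}
By symmetry consider $+1$. Add dummy edges, to be deleted at the end, until all lattice points of $[\alpha,\beta]$ have degree two. Move one end of the given edge from its position $t$ to $t+1$. If $t=\beta$, we are done. Otherwise $t$ has degree one, $t+1$ has degree three, and the other points of $[\alpha,\beta]$ have degree two. Call this \emph{state $t$}.

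In state $t$, split so that the surplus of $t$ moves left and that of $t+1$ moves right. If $t+1=\beta$, all degrees are now at most two, and one more split completes the proof. Otherwise the vertices $\alpha-\half$, $t+\half$ and $\beta+\half$ have degree one, the vertex $t+\frac32$ has degree three, and the other vertices between $\alpha-\half$ and $\beta+\half$ have degree two. Partition the edges into trails again.

Suppose that $t+\half$ and $t+\frac32$ are ends of different trails. Send both of their surplus ends left. Then $t+1$ receives no end from its left and two from its right, and every other point receives at most one end from each side. The resulting graph is as required.

Suppose that they are the ends of the same trail. Then the other open trail joins $\alpha-\half$ with $\beta+\half$, and we send its two surplus ends inward. We send the surplus of $t+\half$ left and that of $t+\frac32$ right. This gives state $t+1$ on the same interval $[\alpha,\beta]$, which can happen fewer than $\beta-\alpha$ times.
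\end{proof}

\begin{lemma}\label{repair}
Let a layout and a profile have flux $\phi$, and let the profile lie in $[1-w,T+w]$, where $w\ge0$. Put $s=w+\|\phi\|_1+\half$. In time polynomial in $T+s$ we can find a feasible schedule of all the jobs in periods between $1-s$ and $T+s$.
\end{lemma}

\begin{proof}
For each $i$, move the $i$-th smallest edge end to the $i$-th smallest point of the profile. A gap $t$ is crossed $|\phi(t)|$ times, so the ends travel a total distance $\|\phi\|_1$. The new graph has maximum degree at most two. At most $\|\phi\|_1$ applications of Lemma \ref{unit} restore the original sums. If the lattice is $\Z+\half$, one more split moves the graph to $\Z$.
\end{proof}

\subsection{The initial layout}

We now construct a layout and a profile whose flux is small in the norm $\|\cdot\|_*$. Its norm $\|\cdot\|_1$ may still be much larger than $T$.

Let $\psi$ have finite support and total sum zero, and let $Z(t)=\sum_{t'\le t}\psi(t')$. Summation by parts, unimodality and (\ref{walk}) give $\|A^k\psi\|_1\le2\|Z\|_1/\sqrt{k+1}$. Since $\min(1,2z)\le2z^{2\gamma}$ for $z\ge 0$, it follows that
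\begin{equation}\label{smooth}
\|\psi\|_1\le\kappa T\quad\text{and}\quad\|Z\|_1\le\kappa TR\qquad\text{imply}\qquad\|\psi\|_*\le2\kappa(R/T)^{2\gamma}.
\end{equation}

A \emph{fractional layout} $x$ gives each job $J_j$ weights $x_{juv}\ge0$ with total one on pairs of integers $(u,v)$ with $u+v\in\Sigma_j$. Its degrees and its function $L_x$ are defined by linearity. A job is \emph{fractional} if it has positive weight on more than one pair.

\begin{lemma}\label{round}
Let $\mathcal P$ be a polytope of fractional layouts, given by linear equations and $x\ge0$, with all edge ends in $[-T,2T]$. Suppose that every point in a face of dimension $d$ has at most $\mu d$ fractional jobs. Given $x\in\mathcal P$ and $1\le q\le T$, we can find in polynomial time a point $x'\in\mathcal P$ with at most $8\mu q$ fractional jobs and $\|L_{x'}-L_x\|_*\le C\mu q^{-2\gamma}$.
\end{lemma}

\begin{proof}
Let $R$ run through the powers of two $1,2,4,\dots$ not exceeding $T/q$. Divide the $3T$ gaps in $[-T,2T]$, from the left, into at most $4T/R$ \emph{cells} of $R$ consecutive gaps, the last one possibly shorter. Start with $x^{1/2}=x$. Consider the points $y\in\mathcal P$ whose support is contained in that of $x^{R/2}$, and for which $L_y$ and $L_x$ have equal sums on each cell. The cells for different $R$ are nested, so $x^{R/2}$ is such a point. Let $x^R$ be a vertex of this set. It lies in a face of $\mathcal P$ of dimension at most $4T/R$, so it has at most $4\mu T/R$ fractional jobs. The last $x^R$ is $x'$.

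Put $\psi_R=L_{x^R}-L_{x^{R/2}}$. Then $\psi_1=0$. For $R\ge2$, only the at most $8\mu T/R$ fractional jobs of $x^{R/2}$ move, so the total variation of $\psi_R$ is at most $32\mu T/R$. Since $\psi_R$ sums to zero on each cell, its absolute value there is at most its variation on that cell. Hence $\|\psi_R\|_1\le32\mu T$, and the partial sums of $\psi_R$ have norm at most $R\|\psi_R\|_1$. By (\ref{smooth}), $\|\psi_R\|_*\le64\mu(R/T)^{2\gamma}$. Summing this geometric series proves the lemma.
\end{proof}

\begin{lemma}\label{initial}
For fixed $\theta$ and all sufficiently large $T$, we can in time polynomial in $T$ either establish that the answer to Q is negative, or find a layout on $\Z\cap[-T,2T]$ and a profile on $\Z\cap[1,T]$ whose flux $\phi_0$ satisfies $\|\phi_0\|_*\le\theta^2$.
\end{lemma}

\begin{proof}
We use integer constants $m$, $q$ and $K\ge3m$, chosen at the end. Divide $\{1,\dots,T\}$ into $m$ \emph{windows} of at most $2T/m$ consecutive integers. Divide $\{2,\dots,2T\}$ into $K$ \emph{bands} of at most $3T/K$ consecutive integers. Two jobs are in the same \emph{class} if their sets $\Sigma_j$ meet the same bands. A \emph{box} consists of a class and an ordered pair of windows. It contains the variables $x_{juv}$ for which $J_j$ is in the class, $u$ is in the first window, and $v$ is in the second.

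We look for a fractional layout $\bar x$ on $\{1,\dots,T\}$ in which all degrees are at most two and the total weight in each box is an integer. There are at most $2^Km^2$ boxes, so we can enumerate their totals and solve a linear program for each choice. If no $\bar x$ exists, the answer to Q is negative. Otherwise we proceed in four steps.

\emph{Step 1: leaving few fractional jobs.} Let $\mathcal P$ consist of the fractional layouts on $\{1,\dots,T\}$ with the same box totals as $\bar x$, with no condition on the degrees. For $x\in\mathcal P$, form a bipartite multigraph on the jobs and boxes with one edge for each variable strictly between $0$ and $1$. Weight can be shifted both ways around any cycle of this graph, so its cycle rank is at most the dimension of any face containing $x$.

All totals are integers, so every non-isolated node has degree at least two. Consider a nontrivial component with $n'$ jobs and cycle rank $d'$. Then $d'\ge1$. The component lies within one class, so it has at most $m^2$ boxes, and $d'\ge 2n'-(n'+m^2)+1$. Hence $n'\le m^2d'$. Lemma \ref{round} thus applies with $\mu=m^2$. It leaves at most $8m^2q$ fractional jobs and changes $L$ by at most $Cm^2q^{-2\gamma}$ in the norm $\|\cdot\|_*$.

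\emph{Step 2: confining each job to one box.} The total weight $n_B$ of the fractional jobs in a box $B$ is an integer. Assign the fractional jobs of each class to the boxes of that class so that $B$ receives $n_B$ jobs. Pool the weights of the fractional jobs in $B$, pair by pair, and give a $1/n_B$ share of the pool to each job assigned to $B$. This does not change $L$.

A job $J_j$ may now have weight on a pair $(u,v)$ with $u+v\notin\Sigma_j$. By the definition of a class, moving $v$ by at most $3T/K\le T/m$ corrects this. The corrections change $L$ by at most $24m^2qT/K$ in the norm $\|\cdot\|_1$. Afterwards any two pairs used by the same job differ by at most $4T/m$ in each coordinate.

\emph{Step 3: rounding.} Let each job now range over the pairs that it currently uses. This polytope is a product of simplices, so Lemma \ref{round} applies with $\mu=1$. We use it with $\sqrt m$ in place of $q$. It changes $L$ by at most $Cm^{-\gamma}$ in $\|\cdot\|_*$ and leaves at most $8\sqrt m$ fractional jobs. Put each of these on one of its pairs, which changes $L$ by at most $64T/\sqrt m$ in $\|\cdot\|_1$. The result is the required layout.

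\emph{Step 4: the profile.} The increments of $L_{\bar x}$ lie in $[0,2]$, and its values at the gaps between windows are integers. On the gaps inside each window, let $H$ be either $\lfloor L_{\bar x}\rfloor$ throughout or $\lceil L_{\bar x}\rceil$ throughout. Elsewhere let $H=L_{\bar x}$. The increments of $H$ are $0$, $1$ or $2$, so $H$ defines a profile in $[1,T]$.

Treat the windows from left to right, and round up exactly when the sum of $H-L_{\bar x}$ over the preceding gaps is not positive. Then all partial sums of $H-L_{\bar x}$ have absolute value at most $2T/m$. Subtract the total sum at the gap $T+\half$ and apply (\ref{smooth}) with $\kappa=3$ and $R=T/m$. This gives $\|H-L_{\bar x}\|_*\le6m^{-2\gamma}+2/m$.

Adding the errors of the four steps, we get
\[
\|\phi_0\|_*\le C\left(m^{-\gamma}+m^2q^{-2\gamma}+m^2q/K\right).
\]
Choosing first $m$, then $q$, and then $K$ large enough makes this at most $\theta^2$.
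\end{proof}

\subsection{Random splits}

Call a lattice point \emph{single} if it has multiplicity one in the profile. A \emph{random split} moves the layout and the profile together. It partitions the layout into trails in any way, orients the closed trails arbitrarily, and applies the following rules. All coins are fair and independent.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item An open trail whose two end vertices are both single is oriented so that its surplus ends move toward each other. Every other open trail is oriented by a coin.
\item Two profile points at the same position move by $\half$ in opposite directions.
\item A single profile point moves by $\half$. If its position has odd degree in the layout, it follows the surplus end. Otherwise it takes its direction from a coin of its own.
\end{enumerate}
Each position sends at most one profile point each way, so the result is again a profile.

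The old lattice points become the new gaps. The new value of $L$ at such a point $t$ is $L(t-\half)$ plus the number of ends that move left from $t$, and likewise for $H$. Therefore the new flux is
\begin{equation}\label{step}
\phi'(t)=(A\phi)(t)+\half\chi(t),
\end{equation}
where $\chi(t)=0$ if the degree and the multiplicity at $t$ have the same parity, that is, if $(A\phi)(t)$ is an integer. Otherwise $\chi(t)$ is a fair sign. Given the current layout and profile, two such signs at distinct points are opposite if the points are the two ends of one trail, and independent otherwise.

\begin{lemma}\label{moments}
Start from any layout and profile with flux $\phi_0$, and let $\phi_k$ be the flux after $k\ge1$ random splits. Let $p=A^k\mathbf 1[\phi_0\ne0]$. Then
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item $\E\phi_k=A^k\phi_0$ and $\E|\phi_k|\le A^k|\phi_0|$;
\item $\Var\phi_k(t)\le(A^k|\phi_0|)(t)-\half p(t)^2$ for every gap $t$;
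\item $\Var\sum_t\phi_k(t)\le4\sqrt k\,\|\phi_0\|_1$, and $\sum_t\Var(A^{k'}\phi_k)(t)\le4\sqrt{k/k'}\,\|\phi_0\|_1$ for $k'\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This follows from (\ref{step}). Two consecutive integers never have opposite signs, so $\E|\phi'|=|A\phi|\le A|\phi|$.

(b) Let $f(a,b)=ab+\half|a-b|$. We claim that, for one random split and all $s$ and $t$,
\begin{equation}\label{pair}
\E f(\phi'(s),\phi'(t))\le\tfrac14\sum_{\sigma,\tau\in\{-1/2,\,1/2\}}f(\phi(s+\sigma),\phi(t+\tau)).
\end{equation}
For $s=t$, put $g=\phi(t+\half)-\phi(t-\half)$. The right side is $(A\phi)(t)^2+|g|/4$. The left side is $(A\phi)(t)^2$ if $g$ is even and $(A\phi)(t)^2+\frac14$ if $g$ is odd. So (\ref{pair}) holds.

For $s\ne t$, suppose first that $\phi'(s)$ and $\phi'(t)$ are independent. The variable $\phi'(s)$ lies between $\phi(s-\half)$ and $\phi(s+\half)$ and has their average as its mean, and likewise for $t$. Since $f$ is convex in each argument separately, (\ref{pair}) follows. Making the two signs opposite instead of independent cannot increase the left side, because for integers $a$ and $b$,
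\[
f(a+1,b+1)+f(a,b)-f(a+1,b)-f(a,b+1)=1-\mathbf 1[a=b]\ge0 .
\]
This proves the claim.

Let $X$ and $Y$ be independent copies of $\phi_0(t+S_k)$. Applying (\ref{pair}) $k$ times gives
\[
\E\phi_k(t)^2\le\E f(X,Y)=(\E X)^2+\half\E|X-Y| .
\]
Since $X$ and $Y$ are integers, $|X-Y|\le|X|+|Y|-2\cdot\mathbf 1[XY>0]$. Hence
\[
\Var\phi_k(t)\le\E|X|-\Pr(X>0)^2-\Pr(X<0)^2\le\E|X|-\half\Pr(X\ne0)^2 ,
\]
which is (b).

(c) For $0\le i\le k$ and $z\in\Z$, let $c_i(z)=\sum_t\Cov(\phi_i(t),\phi_i(t+z))$. We have $c_0=0$, and $c_i(0)\le\|\phi_0\|_1$ by (b). Signs at distinct points are never positively correlated, so (\ref{step}) gives
\[
c_{i+1}(z)\le\tfrac14c_i(z-1)+\half c_i(z)+\tfrac14c_i(z+1)\qquad\text{for }z\ne0 .
\]
By induction, $c_i(z)\le\|\phi_0\|_1\cosh^{2i}(\lambda/2)\,e^{-\lambda|z|}$ for every $\lambda>0$. Taking $\lambda=k^{-1/2}$, we obtain
\[
\sum_z\max(c_k(z),0)\le e^{1/4}(1+2\sqrt k)\,\|\phi_0\|_1\le4\sqrt k\,\|\phi_0\|_1 .
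\]
The two quantities in (c) equal $\sum_zc_k(z)$ and $\sum_z\Pr(S_{2k'}=z)\,c_k(z)$, respectively. Now use (\ref{walk}).
\end{proof}

We will need on the order of $T^2$ random splits, so we must show that the profile does not spread far. This is the purpose of the first part of rule (i).

\begin{lemma}\label{confine}
Let the initial profile lie in $\Z\cap[1,T]$. After $k$ random splits it lies in $[1-w,T+w]$ for a random $w\ge 0$ with
\[
\E w\le\half+\Big(\Var\sum_t\phi_k(t)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Number the profile points $x_1\le\dots\le x_{2n}$. When two points share a position, let the one with the smaller index move left. The order is then preserved. Put $y_i=2x_i-i$, so that each split changes each $y_i$ by $\pm1$. Since multiplicities are at most two, initially every $y_i$ lies in $I=[0,2T-2n+1]$. Let
\[
\Psi=\sum_i\operatorname{dist}(y_i,I)^2 .
\]
Then $\Psi=0$ initially. Looking at $y_1$ and $y_{2n}$ shows that at any time we can take $w=\half(1+\sqrt\Psi)$.

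In one split the points move in three ways.
\begin{itemize}[itemsep=0pt]
\item Two points at the same position have values $y$ and $y-1$. These values are exchanged, so $\Psi$ is not affected.
\item Two single points $x_i<x_{i'}$ at the ends of one trail move toward each other. At most $2(x_{i'}-x_i-1)$ points lie between them, so $y_{i'}-y_i\ge1$. Raising $y_i$ by one and lowering $y_{i'}$ by one does not increase $\Psi$, by convexity.
\item Every other point moves according to a fair coin. It increases $\Psi$ by at most one in expectation.
\end{itemize}
Thus $\E\Psi\le\E V$, where $V$ is the total number of moves of the third kind.

By (\ref{step}), the total flux $\sum_t\phi(t)$ is a martingale with increments $\half\sum_t\chi(t)$. A trail with two single ends, or with none, contributes zero to $\sum_t\chi(t)$. The remaining coins belong to trails with exactly one single end, or to single points of even degree. Each of them contributes $\pm1$ and causes exactly one move of the third kind. Hence $\E V=4\Var\sum_t\phi_k(t)$, and the lemma follows from $\E\sqrt\Psi\le\sqrt{\E\Psi}$.
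\end{proof}

\subsection{Decay of the flux}

The term $-\half p^2$ in Lemma \ref{moments}(b) gives a small gain on each length scale. We now accumulate these gains over all scales from $1$ to $T$.

\begin{lemma}\label{decay}
Start from the layout and the profile of Lemma \ref{initial}. Let $N$ be the largest integer with $Q^N\le T$, and perform $r=\sum_{h=0}^{N-1}Q^{2h}\le T^2$ random splits. Then
\[
\E\|\phi_r\|_1\le40\,\theta T\qquad\text{and}\qquad\Var\sum_t\phi_r(t)\le16\,\theta^2T^2 .
\]
\end{lemma}

\begin{proof}
Group the splits into epochs $h=0,\dots,N-1$, where epoch $h$ has $Q^{2h}$ splits. Let $r_i=\sum_{h<i}Q^{2h}$ and $\Phi_i=\phi_{r_i}$. Define $\nu(0)=0$ and $\nu(z)=2|z|-1$ for integers $z\ne0$. For all integers $z$ and reals $y$,
\begin{equation}\label{nu}
|z|\le\nu(z),\qquad|z|-\theta\,\mathbf 1[z\ne0]\le(1-\theta)\nu(z),\qquad\nu(z)\le(z-y)^2+2|y| .
\end{equation}
The second inequality uses $\theta\le\half$, and the third follows from $(z-y)^2\ge2|z-y|-1$. For $0\le i\le N$ put
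\[
e_i=\E\sum_t\nu(\Phi_i(t)),\qquad g_i=(T/Q^i)^{2\gamma}\ge1 .
\]
Note that $\E\|\Phi_i\|_1\le e_i$.

Fix $i<N$. By the third inequality in (\ref{nu}),
\begin{equation}\label{meanvar}
e_{i+1}\le2\|\E\Phi_{i+1}\|_1+\sum_t\Var\Phi_{i+1}(t).
\end{equation}
Since $r_{i+1}\ge Q^{2i}$ and $\|\phi_0\|_*\le\theta^2$, we have
\begin{equation}\label{mean}
\|\E\Phi_{i+1}\|_1=\|A^{r_{i+1}}\phi_0\|_1\le\|A^{Q^{2i}-1}\phi_0\|_1\le\theta^2Tg_i .
\end{equation}

The functions $A^{r_{i+1}-r_h}\Phi_h$, $h=0,\dots,i+1$, form a martingale. So the variance in (\ref{meanvar}) is the sum of the expected conditional variances of the epochs. Apply Lemma \ref{moments} to each epoch, conditioned on the state at its start. For $h<i$ use part (c) with $k=Q^{2h}$ and $k'=r_{i+1}-r_{h+1}\ge Q^{2i}$. For $h=i$ use part (b). With $p=A^{Q^{2i}}\mathbf 1[\Phi_i\ne0]$ this gives
\begin{equation}\label{var}
\sum_t\Var\Phi_{i+1}(t)\le4\sum_{h<i}Q^{h-i}e_h+\E\Big(\|\Phi_i\|_1-\half\sum_tp(t)^2\Big).
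\end{equation}

The interval $W=[-2T,3T]$ contains at most $6T$ gaps. On $W$ we use $\half p^2\ge\theta p-\half\theta^2$. Since $\sum_tp(t)=|\operatorname{supp}\Phi_i|$, we get
\begin{equation}\label{gain}
\half\sum_tp(t)^2\ge\theta\,|\operatorname{supp}\Phi_i|-\sum_{t\notin W}p(t)-3\theta^2T .
\end{equation}
To bound the sum outside $W$, let $\rho(t)=\operatorname{dist}(t,[-T,2T])$. This function vanishes on the support of $\phi_0$ and exceeds $T$ outside $W$. By (\ref{walk}) it satisfies $A^k\rho\le\rho+\sqrt k$. Hence, by Lemma \ref{moments}(a),
\[
\E\sum_t\rho\,|\Phi_{h+1}|\ \le\ \E\sum_t\rho\,A^{Q^{2h}}|\Phi_h|\ \le\ \E\sum_t\rho\,|\Phi_h|+Q^he_h .
\]
Since $p\le A^{Q^{2i}}|\Phi_i|$ and $T\ge Q^{i+1}$, it follows that
\begin{equation}\label{tail}
\E\sum_{t\notin W}p(t)\le\frac1T\sum_{h\le i}Q^he_h\le\sum_{h\le i}Q^{h-i-1}e_h .
\end{equation}
Combining (\ref{meanvar})--(\ref{tail}) with the second inequality in (\ref{nu}) yields
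\begin{equation}\label{rec}
e_{i+1}\le\Big(1-\theta+\frac1Q\Big)e_i+5\sum_{h<i}Q^{h-i}e_h+5\theta^2Tg_i .
\end{equation}

We show by induction that $e_i\le B_i$, where $B_i=20\,\theta Tg_i$. First, $e_0\le2\|\phi_0\|_1\le2\theta^2Tg_0\le B_0$. Next, $B_h=Q^{2\gamma}B_{h+1}\le(1+\theta/4)B_{h+1}$, and therefore
\begin{equation}\label{geom}
\sum_{h<i}Q^{h-i}B_h\le B_i\sum_{d\ge1}(2/Q)^d\le4B_i/Q .
\end{equation}
Since $21/Q\le\theta/2$, the recurrence (\ref{rec}) gives
\[
e_{i+1}\le\Big(1-\theta+\frac{21}Q+\frac\theta4\Big)B_i\le\Big(1-\frac\theta4\Big)B_i\le B_{i+1}.
\]

By the choice of $N$ we have $g_N\le Q^{2\gamma}\le2$. Thus $\E\|\phi_r\|_1\le B_N\le40\,\theta T$. Finally, the total flux is a martingale, so Lemma \ref{moments}(c) and (\ref{geom}) give
\[
\Var\sum_t\phi_r(t)\le4\sum_{h<N}Q^he_h\le\frac{16\,Q^NB_N}{Q}\le\frac{640\,\theta T^2}{Q}\le16\,\theta^2T^2 .\qedhere
\]
\end{proof}

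\subsection{The scheme}

Let $0<\delta\le1$ be fixed, and take $\theta=\delta/90$. We first describe a \emph{test} for a given $T$. It either establishes that no schedule in the periods $1,\dots,T$ exists, or returns a schedule in periods between $1-\delta T$ and $T+\delta T$.

If $T$ is below a suitable constant depending on $\delta$, the test decides Q by enumeration. Otherwise we may assume that $T\ge1/\theta$ and that Lemma \ref{initial} applies. Unless that lemma gives a negative answer, we perform the random splits of Lemma \ref{decay}. By Lemmas \ref{confine} and \ref{decay}, the quantity $s=w+\|\phi_r\|_1+\half$ satisfies
\[
\E s\le1+4\theta T+40\,\theta T\le\half\,\delta T .
\]
So $s\le\delta T$ with probability at least $\half$. We repeat the random splits from the same initial layout and profile until this happens, and then apply Lemma \ref{repair}. The expected running time is polynomial in $T$.

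It remains to deal with lags that are much longer than $n$. Let $0<\varepsilon\le1$ and $\delta=\varepsilon/12$. Suppose that we want to add $J_j$ to a partial schedule with lag $l_j$ and a fixed permitted machine order. Each other job blocks at most two starting periods, so one of the first $2n$ starting periods is available. Hence
\[
T_0\le C^*_{\max}\le T_0+2n,\qquad\text{where }T_0=\max\{n,\ \max_jl_j+2\}.
\]
We try $T=T_0,T_0+1,\dots$ until a schedule is returned. If $T\le6n$, we apply the test directly.

If $T>6n$, we set aside the jobs with $l_j<T-2n$. By the above, they can be added within the periods $1,\dots,T$ at the end. In any schedule of makespan at most $T$, each remaining job has its earlier operation in the first $2n$ periods and its later operation in the last $2n$ periods. Reduce the lag bounds of these jobs by $T-6n$. If $T\ge C^*_{\max}$, the reduced instance has a schedule in $6n$ periods. Apply the test to the reduced instance with $6n$ in place of $T$. All reduced lags are at least $4n$, and $6n\delta\le n$. So in any schedule that the test returns, all earlier operations precede period $3n$ and all later operations follow it. Delaying all later operations by $T-6n$ therefore restores the lags and creates no overlap.

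In both cases a schedule is returned no later than for $T=C^*_{\max}$, and its length is at most $T+12\delta n=T+\varepsilon n$. Since $n\le C^*_{\max}$, we have proved the following theorem.

\begin{theorem}
Consider $n$ jobs, each with one unit-time operation on each of two machines, with a prescribed or a free machine order, and with a time lag that must lie between given integers $l_j$ and $l_j'$, where $0\le l_j\le l'_j\le\infty$. For every fixed $\varepsilon>0$ there is a randomized algorithm that runs in expected polynomial time and always returns a feasible schedule with
\[
C_{\max}\le C^*_{\max}+\varepsilon n\le(1+\varepsilon)\,C^*_{\max}.
\]
In particular, the problems $O2|p_{ij}=1,\mathrm{exact}\ l_j|C_{\max}$ and $F2|p_{ij}=1,\mathrm{exact}\ l_j|C_{\max}$ have randomized polynomial-time approximation schemes.
\end{theorem}

\end{document}
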